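# Pooled two-factor designs, linear aberration and the Littlewood–Richardson rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an experiment is run in blocks, the Gröbner basis method attaches one polynomial model to each block and another to the pooled design. We ask how these models are related. For two factors, two disjoint blocks and any term ordering, the three models, read as partitions, have a positive Littlewood–Richardson coefficient. The converse can fail for a fixed ordering, but holds if limits of designs with complex levels are allowed. Bounds follow for the linear aberration of a pooled two-factor design. For fixed positive weights and fixed $m$, pooling $m$ disjoint blocks of equal size and minimal aberration gives at most $(m+1)/(2\sqrt m)+o(1)$ times the minimal aberration as the blocks grow. This constant is best possible.

## 1 Introduction

The algebraic method of Pistone and Wynn (1996) takes a design $D$, that is a finite set of points, and a term ordering $\succ$. It returns a saturated identifiable model $L(D,\succ)$, consisting of the exponents of those monomials which are not leading terms of polynomials vanishing on $D$. Berstein, Maruri-Aguilar, Onn, Riccomagno and Wynn (2010) showed that these models have least weighted average degree, and used that average to compare designs.

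**Definition 1.** Let $w$ be a vector of positive weights with sum one. For a model $L$ with $n$ terms put $\overline\alpha_L=\sum_{\alpha\in L}\alpha$. Its *linear aberration* is $A(w,L)=w^T\overline\alpha_L/n$. We write $A(w,D)$ for the minimum of $A(w,L(D,\succ))$ over all orderings, and $A^*(w,n)$ for the minimum of $A(w,D)$ over designs of size $n$.

Any ordering which refines the $w$-degree attains $A(w,D)$. The vectors $\overline\alpha_{L(D,\succ)}$ are the vertices of the state polytope of $D$.

Many designs are assembled from parts. A central composite design, for instance, consists of a factorial block and an axial block.

**Definition 2.** A design $D$ is *pooled* from the *blocks* $D_1,\dots,D_m$ if these are non-empty, pairwise disjoint, and have union $D$.

Our question is what the models of the blocks say about the model of the pooled design, when nothing is known about the relative position of the blocks. With two factors, a model is a Young diagram. We prove that its row lengths behave under pooling like the eigenvalues of Hermitian matrices under addition. We then bound the aberration that pooling can create.

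Some special cases are known. For a lexicographic ordering the model records the number of runs at each level of one factor (Cerlienco and Mureddu, 1995). Pooling adds these numbers, which corresponds to adding diagonal matrices. If the pooled design is a full grid, the models of two blocks are complementary (Maruri-Aguilar, Sáenz-de-Cabezón and Wynn, 2013).

For total degree the question concerns the Hilbert function of a union of plane point sets. Greco, Mateev and Söger (2012) give bounds for it and construct the smallest one; see also Ragusa and Zappalà (2012) and Hartshorne and Miró-Roig (2015). The nearest analogue of our main theorem is the theorem of Hall, Green and Klein on extensions of finite modules over a discrete valuation ring (Macdonald, 1995, Ch. II).

Section 2 recalls Horn's inequalities. Section 3 proves the main theorem and the bounds for aberration, and Section 4 gives examples. Section 5 shows the limits of the theorem, for a fixed ordering and for three factors. The converse is proved in Appendix A.

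## 2 Staircases and Horn's inequalities

Until Section 5.2 there are two factors, $x$ and $y$. Extending scalars does not change a Gröbner basis, so we regard design ideals as ideals of $\mathbb C[x,y]$. The *colength* of an ideal is the dimension of its quotient ring. Two ideals are *comaximal* if their sum is the whole ring, and their intersection is then their product. Disjoint designs have comaximal ideals, whose intersection is the ideal of the pooled design.

Given an ordering, an ideal of finite colength has a *staircase*, defined as for designs. We identify a staircase $L$ with the partition $\lambda=(\lambda_0,\lambda_1,\dots)$, where $\lambda_i$ counts its terms of the form $x^ay^i$. Note that rows are numbered from zero. Thus

$$\overline\alpha_L=\Big(\sum_i\tbinom{\lambda_i}{2},\ \sum_i i\lambda_i\Big).$$

We write $|\lambda|=\sum\lambda_i$, $\lambda'$ for the partition of column lengths, and $I_\lambda=\langle x^{\lambda_i}y^i:i\ge0\rangle$.

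The *Littlewood–Richardson coefficients* are defined by the product of Schur functions, $s_\mu s_\nu=\sum_\lambda c^\lambda_{\mu\nu}s_\lambda$. For a set $P=\{p_1>\dots>p_k\}$ of non-negative integers put

$$a_P=\det\big(y_j^{p_i}\big)_{i,j=1}^k,\qquad \pi(P)=(p_1-k+1,\ p_2-k+2,\ \dots,\ p_k).$$

Let $V=\prod_{i<j}(y_i-y_j)$. The classical formula $s_{\pi(P)}(y_1,\dots,y_k)=a_P/V$ (Macdonald, 1995, I.3) gives, for sets of size $k$,

$$\frac{a_Pa_Q}{V}=\sum_R c^{\pi(R)}_{\pi(P)\pi(Q)}\,a_R. \tag{1}$$

We call $(P,Q,R)$ a *Horn triple* if its coefficient in (1) is positive. The following theorem is due to Klyachko (1998) and Knutson and Tao (1999); see Fulton (2000, Theorems 1, 11 and 12).

**Theorem 1.** *Let $\mu,\nu,\lambda$ be partitions with at most $N$ parts and $|\lambda|=|\mu|+|\nu|$. The following are equivalent.*

i) *$c^\lambda_{\mu\nu}>0$.*

ii) *There are $N\times N$ Hermitian matrices $M_1,M_2$ such that $M_1$, $M_2$ and $M_1+M_2$ have eigenvalues $\mu$, $\nu$ and $\lambda$.*

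iii) *For every Horn triple of subsets of $\{0,\dots,N-1\}$,*

$$\sum_{r\in R}\lambda_r\le\sum_{p\in P}\mu_p+\sum_{q\in Q}\nu_q. \tag{2}$$

## 3 The model of a pooled design

Suppose two blocks have models $\mu,\nu$ and the pooled design has model $\lambda$. Some polynomial with leading term $x^{\mu_p}y^p$ vanishes on the first block, and some polynomial with leading term $x^{\nu_q}y^q$ vanishes on the second. Their product vanishes on both, so $\lambda_{p+q}\le\mu_p+\nu_q$. This is the case $k=1$ of (2), known for matrices as Weyl's inequality. All the other cases hold as well.

**Theorem 2.** *Let $I_1,I_2\subset\mathbb C[x,y]$ be proper comaximal ideals of finite colength, for instance the ideals of two disjoint designs. Let $\mu,\nu,\lambda$ be the staircases of $I_1$, $I_2$ and $I_1\cap I_2$ for the same term ordering. Then $c^\lambda_{\mu\nu}>0$.*

The proof occupies Sections 3.1 and 3.2. We first note a consequence for the vertices of state polytopes.

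**Corollary 3.** *In Theorem 2 we have, in each coordinate,*

$$(0,0)\ \le\ \overline\alpha_\lambda-\overline\alpha_\mu-\overline\alpha_\nu\ \le\ \Big(\sum_i\mu_i\nu_i,\ \sum_j\mu'_j\nu'_j\Big).$$

**Proof.** Take $M_1,M_2$ from Theorem 1. The first coordinate of the difference is $\frac12\sum(\lambda_i^2-\mu_i^2-\nu_i^2)=\operatorname{tr}(M_1M_2)$. It is non-negative because both matrices are positive semidefinite. It is at most $\sum\mu_i\nu_i$ by von Neumann's trace inequality. For the second coordinate, exchange the factors. ∎

### 3.1 Collisions

A term ordering amounts to shrinking a design to the origin, at a different rate in each factor. We shall allow the points to approach the origin in a more general way.

Let $\mathcal O=\mathbb C[[t]]$ and let $\mathbb K$ be its field of fractions. An ideal $J\subset\mathbb K[x,y]$ *tends to* $\lambda$ if it has colength $|\lambda|$ and setting $t=0$ in $J\cap\mathcal O[x,y]$ gives $I_\lambda$.

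**Definition 3.** A triple $(\mu,\nu,\lambda)$ of non-empty partitions is a *collision* if there are comaximal ideals $J_1,J_2\subset\mathbb K[x,y]$ such that $J_1$, $J_2$ and $J_1\cap J_2$ tend to $\mu$, $\nu$ and $\lambda$.

**Theorem 4.** *A triple $(\mu,\nu,\lambda)$ of non-empty partitions is a collision if and only if $c^\lambda_{\mu\nu}>0$.*

Theorem 2 follows from the "only if" part and the next lemma.

**Lemma 5.** *The three staircases in Theorem 2 form a collision.*

**Proof.** Choose positive integer degrees $e_1,e_2$ for $x,y$ such that, in each element of the three reduced Gröbner bases, the leading term has strictly larger degree than the other terms (Sturmfels, 1996, Proposition 1.11). Extend scalars to $\mathbb K$ and substitute $(t^{-e_1}x,t^{-e_2}y)$ for $(x,y)$. This preserves colengths, intersections and comaximality.

Let $J$ be one of the resulting ideals. After multiplication by powers of $t$, its Gröbner basis has the original monic leading terms, and all its other coefficients lie in $t\mathcal O$. Division by this basis stays within $\mathcal O[x,y]$, so the basis generates $J\cap\mathcal O[x,y]$. At $t=0$ only the leading terms remain. ∎

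### 3.2 Proof of the inequalities

We replace the product of two polynomials by the product of two determinants, divided by $V$.

For an ideal $J\subset\mathbb K[x,y]$, let $J(y_j)$ be the ideal of $\mathbb K[x,y_1,\dots,y_k]$ generated by the polynomials $f(x,y_j)$ with $f\in J$. Put

$$J^{[k]}=J(y_1)J(y_2)\cdots J(y_k).$$

The variable $x$ is common to all $k$ factors.

**Lemma 6.** *Let $J_1,J_2\subset\mathbb K[x,y]$ be comaximal, with $f_1,\dots,f_k\in J_1$ and $g_1,\dots,g_k\in J_2$. Put $F=\det(f_i(x,y_j))$ and $G=\det(g_i(x,y_j))$. Then*

$$FG/V\in(J_1J_2)^{[k]}.$$

**Proof.** As $G$ is alternating in $y_1,\dots,y_k$, the quotient $FG/V$ is a polynomial. It suffices to find, for each maximal ideal $\mathfrak m$ of $\mathbb K[x,y_1,\dots,y_k]$, an element $u\notin\mathfrak m$ with $uFG/V\in(J_1J_2)^{[k]}$.

Let $B=\{j:J_1(y_j)\subset\mathfrak m\}$ and let $C$ be its complement in $\{1,\dots,k\}$. If $i\in B$ and $y_i-y_j\in\mathfrak m$, then $j\in B$. Hence

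$$V=\pm V_BV_CW,\qquad W=\prod_{i\in B,\,j\in C}(y_i-y_j)\notin\mathfrak m,$$

where $V_B,V_C$ are the Vandermonde products in the two groups of variables.

Take the Laplace expansion of $F$ along the columns in $B$. Each minor on these columns lies in $\prod_{j\in B}J_1(y_j)$. Each complementary minor is alternating in the variables of $C$, and so is divisible by $V_C$. The same argument applies to $G$ with $B$ and $C$ exchanged. Therefore

$$F/V_C\in\prod_{j\in B}J_1(y_j),\qquad G/V_B\in\prod_{j\in C}J_2(y_j).$$

For $j\in C$ choose $u_j\in J_1(y_j)\setminus\mathfrak m$. For $j\in B$ choose $u_j\in J_2(y_j)\setminus\mathfrak m$, which is possible by comaximality. Then $u=Wu_1\cdots u_k$ is not in $\mathfrak m$, and

$$uFG/V=\pm\,u_1\cdots u_k\,(F/V_C)(G/V_B)\in\prod_{j=1}^kJ_1(y_j)J_2(y_j).\qquad∎$$

**Lemma 7.** *Let $J$ tend to $\lambda$, and let $H\in J^{[k]}$ have coefficients in $\mathcal O$. Then every monomial $x^ey_1^{r_1}\cdots y_k^{r_k}$ occurring in $H|_{t=0}$ satisfies $e\ge\lambda_{r_1}+\dots+\lambda_{r_k}$.*

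**Proof.** Put $\mathcal J=J\cap\mathcal O[x,y]$. For each $r\ge0$ choose $h_r\in\mathcal J$ equal to $x^{\lambda_r}y^r$ at $t=0$. These monomials span $I_\lambda$ over $\mathbb C[x]$, and an element of $\mathcal J$ vanishing at $t=0$ lies in $t\mathcal J$. By iteration, every element of $\mathcal J$ is a finite $\mathcal O[x]$-combination of the $h_r$, modulo any given power of $t$.

For some $s\ge0$, the polynomial $t^sH$ is a sum of products $f_1(x,y_1)\cdots f_k(x,y_k)$ with all $f_j\in\mathcal J$. Hence there are $b_{r_1\dots r_k}\in\mathcal O[x]$, almost all zero, with

$$t^sH\equiv\sum b_{r_1\dots r_k}\,h_{r_1}(x,y_1)\cdots h_{r_k}(x,y_k)\pmod{t^{s+1}}.$$

At $t=0$ the products of the $h_r$ become the monomials $x^{\lambda_{r_1}+\dots+\lambda_{r_k}}y_1^{r_1}\cdots y_k^{r_k}$. These are linearly independent over $\mathbb C[x]$. So every $b_{r_1\dots r_k}$ is divisible by $t^s$, since otherwise the lowest power of $t$ would give a dependence. Divide by $t^s$ and set $t=0$. ∎

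**Proof of Theorem 4, "only if".** Let $J_1,J_2$ give a collision. The Chinese remainder theorem gives $|\lambda|=|\mu|+|\nu|$.

Let $(P,Q,R)$ be a Horn triple of sets of size $k$. Choose $f_i\in J_1$ and $g_i\in J_2$, with coefficients in $\mathcal O$, which at $t=0$ equal $x^{\mu_{p_i}}y^{p_i}$ and $x^{\nu_{q_i}}y^{q_i}$. By Lemma 6, $H=FG/V$ lies in $(J_1\cap J_2)^{[k]}$. It has coefficients in $\mathcal O$, because the alternating polynomial $G$ is divisible by $V$ over $\mathcal O[x]$. By (1),

$$H|_{t=0}=x^{e}\,\frac{a_Pa_Q}{V}=x^e\sum_{R'}c^{\pi(R')}_{\pi(P)\pi(Q)}a_{R'},\qquad e=\sum_{p\in P}\mu_p+\sum_{q\in Q}\nu_q.$$

Write $R=\{r_1>\dots>r_k\}$. The monomial $x^ey_1^{r_1}\cdots y_k^{r_k}$ has coefficient $c^{\pi(R)}_{\pi(P)\pi(Q)}\ne0$ in this polynomial. Lemma 7 now gives (2), and Theorem 1 gives $c^\lambda_{\mu\nu}>0$. ∎

This proves Theorem 2. The "if" part of Theorem 4 is proved in Appendix A and is not used elsewhere.

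### 3.3 Bounds for the aberration

We begin with equal weights. Let $\tau(I)$ be the sum of the total degrees of the terms in the staircase of $I$, for an ordering which refines total degree. The number of these terms of degree at most $j$ is the dimension of the image of the polynomials of degree at most $j$ in the quotient ring. So $\tau(I)$ is unchanged by a linear change of coordinates.

Let $\sigma(I)$ be the staircase for such an ordering, with $y\succ x$, after a generic linear change. By Galligo's theorem (Eisenbud, 1995, Theorems 15.20 and 15.23), if $x^ay^i$ is then a leading term and $a\ge1$, so is $x^{a-1}y^{i+1}$. Thus the non-zero parts of $\sigma(I)$ are strictly decreasing.

For sets of points, the extremal case of the next lemma is the smallest Hilbert function of Greco, Mateev and Söger (2012). We derive the form we need from Theorem 2.

**Lemma 8.** *Let $I_1,\dots,I_m$ be proper, pairwise comaximal ideals of finite colength, with intersection $I$. Then*

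$$\tau(I)\le\sum_b\tau(I_b)+\sum_{b<c}\sum_i\sigma_i(I_b)\sigma_i(I_c).$$

**Proof.** Choose coordinates generic for all these ideals. Put $\lambda=\sigma(I)$ and $\kappa=\sum_b\sigma(I_b)$, adding row by row. The right side of the inequality is the sum of the degrees in the staircase $\kappa$.

The sets $P=Q=R=\{0,\dots,k-1\}$ form a Horn triple. By Theorem 2 and induction on $m$, we have $\delta_k=\sum_{i<k}(\kappa_i-\lambda_i)\ge0$ for every $k$. Let $\lambda$ have $\ell$ non-zero parts. As $|\kappa|=|\lambda|$, it follows that $\delta_\ell=0$ and $\kappa_i=0$ for $i\ge\ell$.

Put $d_i=\lambda_i+i$, which is non-increasing for $i<\ell$. In passing from $\lambda$ to $\kappa$, terms added to row $i$ have degree at least $d_i$, and terms removed have degree less than $d_i$. The sum of degrees therefore increases by at least

$$\sum_{i<\ell}d_i(\kappa_i-\lambda_i)=\sum_{k=1}^{\ell-1}\delta_k(d_{k-1}-d_k)\ge0.\qquad∎$$

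For general weights we use the equivalent simplex of Berstein et al. (2010, Section 3.3). Put

$$E(w,n)=\tfrac23\sqrt{2nw_1w_2}.$$

They show that $|A^*(w,n)-E(w,n)|\le1$. Among regions $U$ of area $M$ in the first quadrant, a triangle $\{w^Tv\le c\}$ minimises the integral of $w^Tv$. So for every positive $w$, normalised or not,

$$\int_Uw^Tv\,dv\ \ge\ M\,E(w,M). \tag{3}$$

Let $U(L)$ be the union of the unit squares with lower left corners in $L$. For normalised $w$ its integral is $|L|(A(w,L)+\frac12)$. This justifies the following definition.

**Definition 4.** The *excess* of a design $D$ of size $n$ is the number $\theta(w,D)\ge0$ given by

$$A(w,D)+\tfrac12=E(w,n)\cosh\theta(w,D).$$

**Theorem 9.** *Let a two-factor design $D$ of size $n$ be pooled from blocks $D_1,\dots,D_m$ with sizes $n_b$ and excesses $\theta_b=\theta(w,D_b)$. Put $\beta_b=n_bE(w,n_b)e^{\theta_b}$. Then*

$$0\ \le\ nA(w,D)-\sum_bn_bA(w,D_b)\ \le\ \sum_{b<c}\sqrt{\beta_b\beta_c}. \tag{4}$$

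*If the blocks have equal size, then*

$$\theta(w,D)\le\max_b\theta_b+\tfrac12\log m. \tag{5}$$

**Proof.** The lower bound follows from Corollary 3 and induction, with an ordering which refines $w$.

For the upper bound we may assume, by continuity, that $w=(p,q)/(p+q)$ with $p,q$ positive integers. Substitute $x=X^p$ and $y=Y^q$. For a design ideal $I$, let $\tilde I$ be the ideal it generates in $\mathbb C[X,Y]$. Then

$$\tilde I=\bigoplus_{0\le i<p,\ 0\le j<q}X^iY^jI,$$

so the operation preserves intersections and comaximality.

An ordering which refines total degree in $X,Y$ restricts to an ordering which refines $w$. If $I$ has staircase $L$, the staircase of $\tilde I$ is obtained by replacing each cell of $L$ by a $p\times q$ rectangle. Integrating $v_1+v_2$ over its squares gives

$$\tau(\tilde I)+pq|L|=\gamma\,|L|\big(A(w,L)+\tfrac12\big),\qquad\gamma=pq(p+q). \tag{6}$$

Fix a block, with ideal $I_b$. Put $\sigma=\sigma(\tilde I_b)$ and $z=\gamma n_bE(w,n_b)$. The region $U(\sigma)$ has area $M=pqn_b$. Let $\xi,\eta$ be the integrals of $v_1,v_2$ over it. Then $2\xi=\sum\sigma_i^2$, and (6) gives $\xi+\eta=z\cosh\theta_b$. Inequality (3) with weights $(\eta,\xi)$ gives $4\xi\eta\ge\frac89M^3=z^2$. Hence

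$$\sum_i\sigma_i^2\le(\xi+\eta)+\sqrt{(\xi+\eta)^2-4\xi\eta}\le z(\cosh\theta_b+\sinh\theta_b)=\gamma\beta_b.$$

Apply Lemma 8 to the ideals $\tilde I_b$, and bound each inner sum by the Cauchy–Schwarz inequality. With (6), this gives (4).

Finally let the blocks have size $n_1$ and put $\theta=\max_b\theta_b$. Since $E(w,n)=\sqrt m\,E(w,n_1)$, (4) gives

$$A(w,D)+\tfrac12\le E(w,n_1)\Big(\cosh\theta+\frac{m-1}{2}e^\theta\Big)=E(w,n)\cosh\big(\theta+\tfrac12\log m\big).\qquad∎$$

## 4 Examples

### 4.1 Central composite designs

**Example 1.** The factorial block $\{\pm1\}^2$ has the single model $\mu=(2,2)$. The axial block $\{(0,0),(\pm a,0),(0,\pm a)\}$ has the single model $\nu=(3,1,1)$. The Littlewood–Richardson rule gives

$$s_{22}s_{311}=s_{531}+s_{5211}+s_{432}+s_{4311}+s_{4221}+s_{42111}+s_{333}+s_{3321}+s_{32211}.$$

Translate the blocks and rescale their axes in any way that keeps them disjoint. Every model returned for the pooled design is among these nine, out of thirty staircases of size nine. The staircase $(5,2,2)$ contains $\mu$ and $\nu$ and satisfies Weyl's inequalities. It is excluded by (2) with $P=R=\{2,0\}$ and $Q=\{1,0\}$.

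By Corollary 3 the state polytope lies in the square $[5,13]^2$. For the usual design with $a=\sqrt2$, Berstein et al. (2010) find the models $(5,3,1)$ and $(3,2,2,1,1)$. Their vertices $(13,5)$ and $(5,13)$ attain both bounds. For $a=1$ we obtain the $3^2$ factorial, with model $(3,3,3)$.

### 4.2 Blocks sharing the levels of one factor

**Example 2.** Given partitions $\mu^1,\dots,\mu^m$, take the blocks

$$D_b=\{(ma+b,\,i):\ a,i\in\mathbb Z_{\ge0},\ a<\mu^b_i\}.$$

In each block, and in their union, the sets $\Lambda_i$ of $x$-levels used at $y=i$ satisfy $\Lambda_0\supseteq\Lambda_1\supseteq\cdots$. So $\prod_{l<i}(y-l)\prod_{c\in\Lambda_i}(x-c)$ vanishes on the design. Its leading term is $x^{|\Lambda_i|}y^i$ for every ordering.

Counting terms shows that $D_b$ has the single model $\mu^b$ and the pooled design has the single model $\sum_b\mu^b$. This is the addition of rows familiar from interpolation theory (Hirschowitz, 1985).

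Now fix $\theta\ge0$. Let every $\mu^b$ consist of the first $n_1$ monomials in an ordering which refines the weights $(e^{-\theta}w_1,e^\theta w_2)$. As $n_1\to\infty$ this staircase, rescaled, tends to a triangle. With $c=\sqrt{2n_1w_1w_2}$, its centroid gives

$$A(w,D_b)\sim\tfrac c3\big(e^\theta+e^{-\theta}\big),\qquad A(w,D)\sim\tfrac c3\big(me^\theta+e^{-\theta}\big).$$

Thus $\theta_b\to\theta$ and $\theta(w,D)\to\theta+\frac12\log m$. So (5) is asymptotically sharp for all $w$, $m$ and $\theta$.

**Corollary 10.** *Fix $w$ and $m$. Consider two-factor designs $D$ pooled from $m$ blocks of size $n_1$, each with $A(w,D_b)=A^*(w,n_1)$. As $n_1\to\infty$,*

$$\max_D\frac{A(w,D)}{A^*(w,mn_1)}\longrightarrow\frac{m+1}{2\sqrt m}.$$

**Proof.** Since $|A^*-E|\le1$, the excesses of the blocks tend to zero. By (5), the upper limit is at most $\cosh(\frac12\log m)=(m+1)/(2\sqrt m)$. For $\theta=0$, the blocks of Example 2 identify the $n_1$ lightest monomials. They therefore have minimal aberration, and they attain the limit. ∎

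Generic designs have minimal aberration for every $w$ (Berstein et al., 2010). So pooling two large disjoint generic designs of equal size loses asymptotically at most $3/(2\sqrt2)-1$, about 6.1%, however they are placed.

## 5 Discussion

### 5.1 The role of the ordering

Theorem 4 shows that no stronger condition on the three staircases survives passage to arbitrary complex limits. A particular ordering can impose more.

**Example 3.** Refine total degree with $y\succ x$, and let $\mu=\nu=(3)$. Each block consists of three collinear points. If the two lines coincide, then $\lambda=(6)$.

Otherwise one block, say $D_2$, avoids the line $l=0$ of the other. Quadratics interpolate on $D_1$, and quadratics multiplied by $l$ interpolate on $D_2$ while vanishing on $D_1$. So cubics interpolate on the union and $\lambda_0\le4$. Hence $\lambda=(5,1)$ does not occur, although its coefficient is one.

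We have not determined which triples arise from real designs for a given ordering.

### 5.2 More factors

**Example 4.** Take the eight points $(s,0,0)$ and $(0,s,1)$ with $s=0,1,2,3$. Form one block from $s=0,1$ and the other from $s=2,3$. For an ordering which refines total degree, both blocks have model $\{1,x_1,x_2,x_3\}$. The pooled model is

$$\{1,x_1,x_1^2,x_1^3,x_2,x_2^2,x_2^3,x_3\}.$$

Counting terms by their degree in $x_3$ gives $(3,1)$, $(3,1)$ and $(7,1)$, which violates even Weyl's inequality. The vertex $(6,6,1)$ also violates the coordinatewise lower bound of Corollary 3. The sharp analogue of Corollary 10 for three or more factors is left open.

## Appendix A: Proof of Theorem 4, "if"

Let $\mathcal H_n$ be the Hilbert scheme of ideals of colength $n$ in $\mathbb C[x,y]$. For a partition $\kappa$ of $n$ with $\ell(\kappa)$ parts, let $X_\kappa^\circ$ be the set of ideals whose zeros have multiplicities $\kappa$, and let $X_\kappa$ be its closure. Let $\operatorname{aut}\kappa$ be the product of the factorials of the multiplicities of the parts of $\kappa$.

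Let $\mathbb C^*$ act by $(x,y)\mapsto(sx,s^{-1}y)$. We use equivariant Borel–Moore homology. It is *localised* by extending scalars to the fraction field of the equivariant cohomology of a point. We need three published facts.

(a) $\mathcal H_n$ is smooth and irreducible of dimension $2n$. The map sending an ideal to its zeros, with multiplicities, is proper. Each $X^\circ_\kappa$ is irreducible of dimension $n+\ell(\kappa)$ (Fogarty, Briançon; see Nakajima, 1999).

(b) The fixed points are the ideals $I_\lambda$. The classes of the fixed points in a closed invariant subset form a basis of its localised homology (Nakajima, 2016, Corollary 1.10 and Section 2).

(c) There is a linear isomorphism $\Phi$ from the sum of the localised homologies of the $\mathcal H_n$ to the ring of symmetric functions. It sends $[I_\lambda]$ to a non-zero multiple of $s_\lambda$, and $(\operatorname{aut}\kappa)[X_\kappa]$ to $\prod_i\epsilon_{\kappa_i}p_{\kappa_i}$. Here the $p_j$ are power sums and the $\epsilon_j$ are non-zero scalars (Vasserot, 2001; Li, Qin and Wang, 2004, Theorem 3.2 with $\alpha=\beta=1$). In the language of these sources, $(\operatorname{aut}\kappa)[X_\kappa]$ is obtained from the vacuum by Nakajima's creation operators for the fundamental class of the plane.

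Let $n_1=|\mu|$, $n_2=|\nu|$ and $n=n_1+n_2$. Let $Z\subset\mathcal H_{n_1}\times\mathcal H_{n_2}\times\mathcal H_n$ be the closure of the set $Z^\circ$ of triples $(I_1,I_2,I_1\cap I_2)$ with $I_1,I_2$ comaximal. It is irreducible of dimension $2n$. On $Z$ the zeros of the third ideal are those of the first two, with multiplicities added. By (a), the projection $\rho:Z\to\mathcal H_n$ is proper. Define the bilinear operation

$$u*v=\rho_*\big([Z]\cdot(u\times v\times[\mathcal H_n])\big).$$

For closed invariant subvarieties $Y_1,Y_2$, the class $[Y_1]*[Y_2]$ has complex dimension $\dim Y_1+\dim Y_2$. It is supported on

$$\rho\big(Z\cap(Y_1\times Y_2\times\mathcal H_n)\big). \tag{7}$$

Take $Y_1=X_\kappa$ and $Y_2=X_\iota$, and let $\kappa\cup\iota$ have the parts of both. The set (7) lies in the union of $X^\circ_{\kappa\cup\iota}$ and strata with fewer distinct zeros. By (a), the first has dimension $\dim X_\kappa+\dim X_\iota$ and the others have smaller dimension. So $[X_\kappa]*[X_\iota]$ is a numerical multiple of $[X_{\kappa\cup\iota}]$.

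A triple in this intersection lying over $X^\circ_{\kappa\cup\iota}$ has $\ell(\kappa)+\ell(\iota)$ distinct zeros in all, so its first two ideals are comaximal. Near such a triple, $Z$ is the graph of the union map, which is étale. The multiple is therefore the number of ways to share the zeros between the two ideals:

$$[X_\kappa]*[X_\iota]=\frac{\operatorname{aut}(\kappa\cup\iota)}{\operatorname{aut}\kappa\,\operatorname{aut}\iota}\,[X_{\kappa\cup\iota}].$$

By (c) the classes $[X_\kappa]$ form a basis, and it follows that $\Phi(u*v)=\Phi(u)\Phi(v)$ for all $u,v$.

Suppose $c^\lambda_{\mu\nu}>0$. Then $[I_\lambda]$ has non-zero coefficient in $[I_\mu]*[I_\nu]$. By (b), $I_\lambda$ belongs to the set (7) for $Y_1=\{I_\mu\}$ and $Y_2=\{I_\nu\}$. That is, $(I_\mu,I_\nu,I_\lambda)\in Z$.

The triples in $Z^\circ$ which are ideals of distinct points form a dense open subset of $Z$. Choose a curve through $(I_\mu,I_\nu,I_\lambda)$ meeting this subset. Normalise it and complete at a point above $(I_\mu,I_\nu,I_\lambda)$. We obtain three ideals of $\mathcal O[x,y]$ with quotients free over $\mathcal O$. At $t=0$ they are $I_\mu,I_\nu,I_\lambda$. Over $\mathbb K$ the first two are comaximal and the third is their intersection. This is a collision. ∎

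## References

Berstein, Y., Maruri-Aguilar, H., Onn, S., Riccomagno, E. and Wynn, H. (2010). Minimal average degree aberration and the state polytope for experimental designs. *Ann. Inst. Statist. Math.* 62, 673–698.

Cerlienco, L. and Mureddu, M. (1995). From algebraic sets to monomial linear bases by means of combinatorial algorithms. *Discrete Math.* 139, 73–87.

Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.

Fulton, W. (2000). Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. Amer. Math. Soc.* 37, 209–249.

Greco, O., Mateev, M. and Söger, C. (2012). The $h$-vector of the union of two sets of points in the projective plane. *Le Matematiche* 67.

Hartshorne, R. and Miró-Roig, R. M. (2015). On the intersection of ACM curves in $\mathbb P^3$. *J. Pure Appl. Algebra* 219. arXiv:1403.2840.

Hirschowitz, A. (1985). La méthode d'Horace pour l'interpolation à plusieurs variables. *Manuscripta Math.* 50, 337–388.

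Klyachko, A. (1998). Stable bundles, representation theory and Hermitian operators. *Selecta Math.* 4, 419–445.

Knutson, A. and Tao, T. (1999). The honeycomb model of $GL_n(\mathbb C)$ tensor products I. *J. Amer. Math. Soc.* 12, 1055–1090.

Li, W.-P., Qin, Z. and Wang, W. (2004). The cohomology rings of Hilbert schemes via Jack polynomials. arXiv:math/0411255.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd edition. Oxford University Press.

Maruri-Aguilar, H., Sáenz-de-Cabezón, E. and Wynn, H. (2013). Alexander duality in experimental designs. *Ann. Inst. Statist. Math.* 65, 667–686.

Nakajima, H. (1999). *Lectures on Hilbert Schemes of Points on Surfaces*. American Mathematical Society.

Nakajima, H. (2016). More lectures on Hilbert schemes of points on surfaces. *Adv. Stud. Pure Math.* 69. arXiv:1401.6782.

Pistone, G. and Wynn, H. (1996). Generalised confounding with Gröbner bases. *Biometrika* 83, 653–666.

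Ragusa, A. and Zappalà, G. (2012). A structure theorem for unions of complete intersections. arXiv:1210.4003.

Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes*. American Mathematical Society.

Vasserot, E. (2001). Sur l'anneau de cohomologie du schéma de Hilbert de $\mathbb C^2$. *C. R. Acad. Sci. Paris Sér. I* 332, 7–12.
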